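Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Strong uniform consistency of the kernel conditional mode estimator under left truncation: an exact criterion and the exact error

**Abstract**

We study the kernel estimators of the conditional density and the conditional mode introduced by Ould-Saïd and Tatachak for a randomly left-truncated response. The data are i.i.d., with covariates in $\mathbb R^d$, a Lipschitz joint density, a unique conditional mode, and a continuous truncation law that hides no part of the support. The kernels are smooth with compact support, and the bandwidth is regularly varying with index in $(-1/(d+1),0)$. We prove that each estimator is strongly consistent, uniformly on compact sets of covariate values, if and only if one explicit series converges. When it converges, the mode is nondegenerate and $nh_n^{d+5}/\log n$ has a limit in $[0,\infty]$, we find the almost sure equivalent of the uniform stochastic error of the mode, constant included. Deleting the observations with small risk sets makes the series condition unnecessary.

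**Résumé**

**Convergence uniforme presque sûre de l'estimateur à noyau du mode conditionnel sous troncature à gauche : critère exact et erreur exacte.** Sous des hypothèses de régularité sur la densité, les noyaux et la fenêtre, nous caractérisons par une série la convergence uniforme presque sûre des estimateurs de la densité et du mode conditionnels. Pour un mode non dégénéré, nous donnons un équivalent de l'erreur stochastique uniforme.

## Version française abrégée

Notons $G$ la fonction de répartition de la variable de troncature. Sous les hypothèses de la Section 2, et pour $h_n=h_1n^{-\gamma}$, l'estimateur du mode converge presque sûrement, uniformément sur tout compact, si et seulement si, pour tout compact $\Xi$,
$$\int_\Xi\int G(y)^{-\theta}f(x,y)\,dy\,dx<\infty,\qquad \theta=\frac{(d+1)\gamma}{1-(d+1)\gamma}.$$
Sinon, des observations isolées créent infiniment souvent un faux maximum. Le Théorème 2.2 donne la vitesse pour la densité conditionnelle sous troncature forte. Le Théorème 2.3 donne l'erreur exacte du mode, dont l'ordre change lorsque $nh_n^{d+5}\asymp\log n$.

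## 1. Introduction

Let $(X,Y)$ have density $f$ on $\mathbb R^d\times\mathbb R$, $d\ge1$. Write $\ell$ for the density of $X$, $g(y|x)=f(x,y)/\ell(x)$, and $\Theta(x)$ for the maximizer of $g(\cdot|x)$. A variable $T$, independent of $(X,Y)$, truncates the response: a triple is recorded only if $Y\ge T$, an event of probability $\alpha>0$.

The data $(X_i,Y_i,T_i)_{i\ge1}$ are i.i.d. from the resulting conditional law, to which $\mathbf P$ and $\mathbf E$ refer. Let $F,G$ be the distribution functions of $Y,T$, let $S=1-F$, and let $a_F,b_F,a_G$ denote endpoints of their supports. The pair $V_i=(X_i,Y_i)$ has density $fG/\alpha$.

The product-limit estimator $F_n$ of Lynden-Bell [12] gives $Y_i$ the mass
$$p_i=\frac1{r_i}\prod_{j\le n:\,Y_j<Y_i}\Big(1-\frac1{r_j}\Big),\qquad r_i=\#\{j\le n: T_j\le Y_i\le Y_j\}.$$
With kernels $K,\Lambda$ and a bandwidth $h=h_n$, put
$$\hat f_n(x,y)=\frac1{h^{d+1}}\sum_{i=1}^np_iK\Big(\frac{x-X_i}h\Big)\Lambda\Big(\frac{y-Y_i}h\Big),\qquad \hat\ell_n(x)=\int\hat f_n(x,y)\,dy,\qquad \hat g_n=\frac{\hat f_n}{\hat\ell_n},$$
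with $\hat g_n=0$ where $\hat\ell_n=0$. Let $\hat\Theta_n(x)$ be any maximizer of $\hat f_n(x,\cdot)$ over $\mathbb R$. It maximizes $\hat g_n(\cdot|x)$ whenever $\hat\ell_n(x)>0$. These are the estimators of Ould-Saïd and Tatachak [14], whose weights $\alpha_n/(nG_n(Y_i))$ equal $p_i$ by the formula of He and Yang [9] for $\alpha_n$.

The results of [14] concern $d=1$ and $nh^8/\log n\to\infty$, in the framework of Woodroofe [17], which includes $\int dF/G<\infty$. They give the uniform bound $O((\log n/(nh^4))^{1/2}+h)$ for $\hat g_n$, its square root for $\hat\Theta_n$, and asymptotic normality.

Later work treats mixing data [11,15] and functional covariates [1]. For the unconditional mode of dependent truncated data, [6] obtains a fourth-root bound, assuming $\int dF/G^2<\infty$ and maximizing over a compact interval. For complete data, Chen et al. [2] prove the uniform bound $O(h^2)+O_P((\log n/(nh^{d+3}))^{1/2})$ when $nh^{d+5}/\log n\to\infty$. These are sufficient conditions and upper bounds. We know of no necessary condition on the truncation, and of no exact uniform rate for the conditional mode function.

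Under the assumptions of Section 2 we supply both. The two estimators react differently to heavy truncation. The rate of $\hat g_n$ deteriorates gradually, whereas $\hat\Theta_n$ either keeps its complete-data order of accuracy or is not strongly uniformly consistent at all.

Several ideas come from earlier work. Series tests driven by a single heavily weighted observation appear in Giné, Koltchinskii and Zinn [8], for density estimators with known weights. Our blocking and Poissonization arguments follow the laws of the logarithm in [3,7]. A law of the iterated logarithm for a single unconditional mode is in [13]. Discarding small risk sets goes back to Lai and Ying [10].

## 2. Main results

Fix a nonempty open set $\Xi_0\subset\mathbb R^d$. The letter $\Xi$ always denotes a compact subset of $\Xi_0$, and $\|\cdot\|$ is the $L^2$ norm. We use the following assumptions.

**(A)**
- **(a)** $f$ is Lipschitz on $\mathbb R^{d+1}$, and $\ell$ is continuous and positive on $\Xi_0$.
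- **(b)** For each $x\in\Xi_0$, the maximizer $\Theta(x)$ is unique.
- **(c)** $G$ is continuous and $a_G\le a_F$.
- **(d)** $f$ is $C^2$ near the graph of $\Theta$, and $\kappa(x):=-\partial_y^2f(x,\Theta(x))>0$ on $\Xi_0$.

**(B)** $K\in C^d(\mathbb R^d)$ and $\Lambda\in C^3(\mathbb R)$ are supported in $[-1,1]^d$ and $[-1,1]$. They have integral one and zero first moments, and may change sign.

**(H)** $(h_n)$ is regularly varying with index $-\gamma$, where $0<\gamma<1/(d+1)$.

Put $m_n=nh_n^{d+1}$ and $\theta_\gamma=(d+1)\gamma/(1-(d+1)\gamma)$. The weight of the truncation is measured by the conditions
$$\textbf{(S)}\qquad\sum_n\mathbf P\{X_1\in\Xi,\ G(Y_1)\le1/m_n\}<\infty\quad\text{for every }\Xi,$$
$$\mathbf I(\theta)\qquad\int_\Xi\int G(y)^{-\theta}f(x,y)\,dy\,dx<\infty\quad\text{for every }\Xi.$$
Summing under the expectation shows that (S) is equivalent to $\mathbf I(\theta_\gamma)$ when $h_n=h_1n^{-\gamma}$. Under (H), $\mathbf I(\theta)$ implies (S) if $\theta>\theta_\gamma$, and follows from (S) if $\theta<\theta_\gamma$.

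**Remark 1.** Compact support of the kernels and regular variation of $h_n$ are not assumed in [14]. On the other hand, we allow any dimension, less smoothness of $f$ and much smaller bandwidths, and we do not assume Woodroofe's integrability condition.

**Theorem 2.1.** *Under (A: a–c), (B) and (H), the following are equivalent:*

1. *Condition (S) holds.*
2. *For every $\Xi$, $\ \sup_{x\in\Xi}\sup_{y\in\mathbb R}|\hat g_n(y|x)-g(y|x)|\to0$ a.s.*
3. *For every $\Xi$, $\ \sup_{x\in\Xi}|\hat\Theta_n(x)-\Theta(x)|\to0$ a.s.*

*If (S) fails, there is a set $\Xi$ on which both convergences fail with probability one. Moreover, for each compact interval $J\subset(a_F,b_F)$, a.s. $\hat\Theta_n(\Xi)\not\subset J$ infinitely often.*

**Remark 2.** For the bandwidths of [14] we have $\theta_\gamma\le1/3$, while Woodroofe's condition corresponds to $\theta=1$. For the usual density bandwidth $n^{-1/(d+5)}$ we have $\theta_\gamma=(d+1)/4$.

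As an example, let $Y$ given $X=x$ be normal with a bounded Lipschitz mean and variance $v_Y$. Let $\ell$ be Lipschitz, and let $T$ be normal with variance $v_T$. Strong uniform consistency holds if $v_T/v_Y>\theta_\gamma$ and fails if $v_T/v_Y<\theta_\gamma$. At the bandwidth $n^{-1/(d+5)}$, Woodroofe's condition is therefore not necessary when $d\le2$, and not sufficient when $d\ge4$.

Let $f_h$ and $\ell_h$ be the convolutions of $f$ and $\ell$ with the rescaled kernels, and put $g_h=f_h/\ell_h$. If $\ell$ is Lipschitz, then $g_h-g=O(h)$ uniformly on $\Xi\times\mathbb R$. Write
$$E_n(\Xi)=\sup_{x\in\Xi}\sup_{y\in\mathbb R}|\hat g_n(y|x)-g_h(y|x)|,\qquad \rho_n(\theta)=n^{-\theta/(1+\theta)}h_n^{-(d+1)}.$$

**Theorem 2.2.** *Assume (A: a–c), (B) and (H), with $\gamma<1/(2d+2)$. Let $\theta_\gamma<\theta<1$.*

(a) *Under $\mathbf I(\theta)$, $E_n(\Xi)=o(\rho_n(\theta))$ a.s. Under $\mathbf I(1)$, $E_n(\Xi)=O\big((\log\log n/(nh_n^{2d+2}))^{1/2}\big)$ a.s.*

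(b) *If $h_n=h_1n^{-\gamma}$ and $E_n(\Xi)=O(\rho_n(\theta))$ a.s. for every $\Xi$, then $\mathbf I(\theta)$ holds.*

For $d=1$, the bound under $\mathbf I(1)$ replaces the factor $\log n$ of [14] by $\log\log n$. We prove no converse for that bound.

We turn to the mode. Under (A), $f_h(x,\cdot)$ has a unique maximizer $\Theta_n(x)$ for all $x\in\Xi$ once $n$ is large. Define
$$s(x)^2=\frac{\alpha f(x,\Theta(x))\|K\|^2}{G(\Theta(x))},\qquad A=\max_\Xi\frac s\kappa,\qquad\lambda_n=\sqrt{2d\log(1/h_n)},$$
$$\varepsilon_n=\frac{A\lambda_n}{\sqrt{nh_n^{d+5}}},\qquad \xi=\frac{((d+5)\gamma-1)_+}{4d\gamma}.$$
Let $\mathcal B$ be the set of functions $\varphi(u)=\int\Lambda(u+v)\omega(v)\,dv$ with $\|\omega\|\le1$, and put
$$\Phi(\varepsilon)=\sup\{|t|:\ t\text{ maximizes }u\mapsto\varepsilon\varphi(u)-u^2/2\text{ for some }\varphi\in\mathcal B\}.$$

**Theorem 2.3.** *Assume (A), (B), (H) and (S). Let $\Xi$ be the closure of a nonempty open set, and suppose that $nh_n^{d+5}/\log n$ has a limit $L\in[0,\infty]$. Then*
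$$\frac{\sup_{x\in\Xi}|\hat\Theta_n(x)-\Theta_n(x)|}{h_n\Phi(\varepsilon_n)}\longrightarrow\big(\sqrt{1+\xi}-\sqrt\xi\big)^{1/2}\quad\text{a.s.}$$
*In particular, the supremum is a.s. equivalent to*
$$A\|\Lambda'\|\Big(\frac{\lambda_n^2}{nh_n^{d+3}}\Big)^{1/2}\ \text{ if }L=\infty,\qquad\Big(2A\|\Lambda\|\big(\sqrt{1+\xi}-\sqrt\xi\big)\Big)^{1/2}\Big(\frac{\lambda_n^2}{nh_n^{d+1}}\Big)^{1/4}\ \text{ if }L=0.$$

**Corollary 2.4.** *Under (A), (B), (H) and (S), if $L=\infty$, then for each $x\in\Xi_0$,*
$$\sqrt{nh_n^{d+3}}\,\big(\hat\Theta_n(x)-\Theta_n(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\ s(x)^2\|\Lambda'\|^2/\kappa(x)^2\big).$$

**Remark 3.** We always have $\Theta_n-\Theta=o(h)$ uniformly on $\Xi$, so $\Theta$ may replace $\Theta_n$ in Theorem 2.3 when $L<\infty$. Suppose that $f$ has bounded derivatives of order $p+1$ and that the kernel moments of orders $1,\dots,p-1$ vanish. Taylor expansion of $\partial_yf_h$ then gives $\Theta_n-\Theta=O(h^p)$.

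The smoothness and moment conditions of [14] correspond to $d=1$, $p=3$. With $h=(\log n/n)^{1/10}$, the uniform error is then $O((\log n/n)^{3/10})$ under $\mathbf I(1/4)$. The bound of [14] is slower than $(\log n/n)^{1/16}$ for every bandwidth allowed there.

**Proposition 2.5.** *Delete from $\hat f_n$ the terms with $r_i<h_n^{-(d+1)}\log^2n$, keeping the other weights unchanged. For the resulting estimators, statements 2 and 3 of Theorem 2.1, Theorem 2.3 and Corollary 2.4 hold without (S), under their remaining assumptions.*

## 3. Proofs

Positive constants $c,C$ may change from line to line. Assertions about large $n$ hold almost surely. We write $\Xi'$ for a compact neighbourhood of $\Xi$ in $\Xi_0$, and $J$ for a compact interval in $(a_F,b_F)$.

By (A: a), $f$ is bounded, tends to zero at infinity, and vanishes for $y\notin(a_F,b_F)$. Hence $\Theta$ is continuous, with values in $(a_F,b_F)$. Under (A: d) it is Lipschitz on $\Xi$, by the implicit function theorem.

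Put $w=\alpha/G$, $w_i=w(Y_i)$, and $R(y)=\mathbf P(T_1\le y\le Y_1)=S(y)/w(y)$. Then $\mathbf E[w_1\psi(V_1)]=\int\psi f$. Fix $y_0\in(a_F,b_F)$, and set
$$c_n=\frac{1-F_n(y_0)}{S(y_0)},\qquad q_i=\frac{np_i}{c_n},\qquad \bar f_n=\frac{\hat f_n}{c_n},\qquad\bar\ell_n=\frac{\hat\ell_n}{c_n}.$$
This rescaling changes neither $\hat g_n$ nor $\hat\Theta_n$.

We use Chernoff's bound in the following form. Let each $\Sigma_Q$ be a sum of independent variables in $[0,M]$, with mean $\mu_Q\le\mu$, and suppose $\sum_Q\mu_Q\le n$. Since $\mathbf P(\Sigma_Q\ge t)\le(e\mu_Q/t)^{t/M}$,
$$\mathbf P\big(\Sigma_Q\ge t\text{ for some }Q\big)\le(en/t)(e\mu/t)^{t/M-1}\qquad(t\ge M).\tag1$$
In particular, for large $n$, every cube of side $h$ contains at most $Cm_n$ of the $V_i$.

### 3.1. The product-limit weights

**Lemma 3.1.** *For large $n$, we have $c_n\ge n^{-C}$ and, for all $i\le n$,*
$$|r_i-nR(Y_i)|\le C\big(\sqrt{nR(Y_i)\log n}+\log n\big).\tag2$$
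*For all $i\le n$ with $w_i\le n/\log^5n$,*
$$q_i\le Cw_i,\qquad |q_i-w_i|\le Cw_i\,\frac{\log^2n}{\sqrt{nR(Y_i)}}.\tag3$$

*Proof.* Given $Y_i$, the variable $r_i-1$ is binomial with parameters $n-1$ and $R(Y_i)$. Bernstein's inequality and the Borel–Cantelli lemma give (2). We shall also use the identity
$$\mathbf E[\mathbf 1\{Y_1\in D\}/R(Y_1)]=\int_DdF/S.\tag4$$

The probability that $Y_n\le y_0$ and $r_n=1$ in the sample of size $n$ is $\mathbf E[(1-R(Y_1))^{n-1};Y_1\le y_0]$. This is summable by (4). Each $r_j$ increases to infinity with the sample size. So eventually $r_j\ge2$ for all $j\le n$ with $Y_j\le y_0$.

By (2), $1/r_j\le C\log n/(nR(Y_j))$. The strong law and (4) then give $\sum_{Y_j\le y_0}1/r_j\le C\log n$. Hence $c_n\ge n^{-C}$.

Now suppose that $N_i:=nR(Y_i)\ge\log^4n$, and let $D_i$ be the interval between $Y_i$ and $y_0$. Monotonicity of $G$ and $S$ gives $R\ge cR(Y_i)$ on $D_i$. Also $\int_{D_i}dF/S\le C\log n$. Bernstein's inequality, applied conditionally on $Y_i$, gives uniformly in such $i$
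$$\sum_{Y_j\in D_i}\frac1{nR(Y_j)}=\int_{D_i}\frac{dF}S+O\Big(\frac{\log n}{\sqrt{N_i}}\Big).$$
By (2), each summand equals $-\log(1-1/r_j)$ up to a relative error $O(\sqrt{\log n/N_i})$. Therefore
$$\frac{1-F_n(Y_i-)}{1-F_n(y_0)}=\frac{S(Y_i)}{S(y_0)}\Big(1+O\Big(\frac{\log^{3/2}n}{\sqrt{N_i}}\Big)\Big).$$
Using (2) again, $q_i/w_i=1+O(N_i^{-1/2}\log^{3/2}n)$. This proves (3) when $N_i\ge\log^4n$, which covers all $Y_i\le y_0$ with $w_i\le n/\log^5n$.

If $Y_i<Y_j$ are consecutive order statistics, then $p_j/p_i=(r_i-1)/r_j\le1$. Comparison with an observation in a fixed compact subinterval of $(a_F,y_0]$ gives $q_i\le C\le C'w_i$ for all $Y_i>y_0$. This implies both parts of (3) in the remaining case $N_i<\log^4n$. ∎

### 3.2. Fluctuations on compact sets

For a Lipschitz function $\psi$ with compact support, let
$$Z_n[\psi](x,y)=\frac1{s(x)\lambda_n\sqrt{m_n}}\Big\{\sum_{i\le n}\Gamma_i-n\mathbf E\Gamma_1\Big\},\qquad\Gamma_i=w_iK\Big(\frac{x-X_i}h\Big)\psi\Big(\frac{y-Y_i}h\Big).$$
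Define $Z_n^\circ$ in the same way, summing over an independent Poisson$(n)$ number of observations and keeping the centring $n\mathbf E\Gamma_1$. Values of $Z_n^\circ$ whose kernel windows are disjoint are independent. The Poisson number equals $n$ with probability at least $cn^{-1/2}$. Hence:

**(P)** An event whose probability for $Z_n^\circ$ is $O(n^{-3})$ occurs only finitely often for $Z_n$.

For $0<\zeta<1/d$, put $\mathcal S_n(\zeta)=\{(x,y):x\in\Xi,\ |y-\Theta(x)|\le h^{1-d\zeta}\}$.

**Lemma 3.2.** (a) *$\sup_{\Xi\times J}|Z_n[\psi]|\le C$ for large $n$.*

*Under (A: d), the following also hold for every $\delta>0$.*

(b) *$\limsup_n\sup_{\mathcal S_n(\zeta)}|Z_n[\psi]|\le\|\psi\|\sqrt{1+\zeta}$ a.s.*

(c) *Uniformly in $x\in\Xi$, $\ \mathbf P\{\sup_{y:(x,y)\in\mathcal S_n(\zeta)}|Z_n^\circ[\psi](x,y)|\le\|\psi\|\sqrt\zeta+\delta\}\to1$.*

(d) *Given $\psi_1,\dots,\psi_k$ and $\omega\in L^2$, uniformly on $\mathcal S_n(\zeta)$,*
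$$\mathbf P\Big\{\max_j\Big|Z_n^\circ[\psi_j]-\int\psi_j\omega\Big|<\delta\Big\}\ge h^{d\|\omega\|^2+o(1)},\qquad\mathbf P\{|Z_n^\circ[\psi]|>\delta\}\le h^c.$$

(e) *If $\|\omega\|<1$ and $B\subset\Xi$ is a ball, then for large $n$ some $x\in B$ satisfies $\max_j|Z_n[\psi_j](x,\Theta_n(x))-\int\psi_j\omega|<\delta$.*

*Proof.* By continuity of $f$ and $G$, uniformly on the strips,
$$\mathbf E\Gamma_1^2=h^{d+1}\big(s(x)^2\|\psi\|^2+o(1)\big).\tag5$$

(b) Take $\delta$ small, $n_k=\lfloor(1+\delta)^k\rfloor$ and $h_*=h_{n_k}$. By (H), $|h_n/h_*-1|\le2\delta$ for $n_{k-1}<n\le n_k$ and large $k$. Index $\Gamma_1$ by $\nu=(x,y,h)/h_*$, where $x\in\Xi$, $|y-\Theta(x)|\le2h_*^{1-d\zeta}$ and $|h/h_*-1|\le2\delta$.

If $|\nu-\nu'|\le1$, the corresponding functions differ by at most $C|\nu-\nu'|$, and only on a set of probability at most $Ch_*^{d+1}$. Since $\Theta$ is Lipschitz, the index set has $\delta2^{-j}$-nets of cardinality at most $C_\delta2^{j(d+2)}N$, where $N=h_*^{-d(1+\zeta)}$.

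For a bounded function $\Gamma$, Bernstein's maximal inequality states that
$$\mathbf P\Big\{\max_{n\le n_k}\Big|\sum_{i\le n}(\Gamma(V_i)-\mathbf E\Gamma)\Big|>\sqrt{2tn_k\mathbf E\Gamma^2}+2t\sup|\Gamma|\Big\}\le2e^{-t}.$$
Apply it with $t_0=(1+\delta)\log N$ to the points of the coarsest net. Apply it with $t_j=t_0+(d+3)j$ to the differences between each point of net $j$ and its nearest point in net $j-1$. The total failure probability is at most $C_\delta N^{-\delta}$, which is summable in $k$.

Since $\log N=o(m_{n_k})$, the differences contribute at most $C\delta\sqrt{m_{n_k}\log N}$ in total. By (5), the coarsest net contributes at most $(1+C\delta)s(x)\|\psi\|\sqrt{2m_n\log N}$. Letting $\delta\downarrow0$ proves (b).

The same argument on $\Xi\times J$, with $N=h_*^{-d-1}$ and $\mathbf E\Gamma_1^2\le Ch^{d+1}$, gives (a). For (c), keep $x$ and $h$ fixed, take $N=h^{-d\zeta}$, and use Bernstein's inequality for compensated Poisson sums.

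(d) Put $v=\lambda_n\Gamma_1/(s(x)\sqrt{m_n})$, which tends to zero uniformly. By (5),
$$\log\mathbf Ee^{\lambda_n^2Z_n^\circ[\psi]}=n\mathbf E(e^v-1-v)=\lambda_n^2\big(\|\psi\|^2/2+o(1)\big).$$
Apply this to the linear combinations of the $\psi_j$. The limit is finite and differentiable, so the Gärtner–Ellis theorem [4, Theorem 2.3.6] gives a large deviation principle with speed $\lambda_n^2$, along any sequence of points of the strips. Its rate at $(\int\psi_j\omega)_j$ is at most $\|\omega\|^2/2$. As $e^{-\lambda_n^2/2}=h^d$, the first bound follows. The second is the exponential Markov inequality.

(e) Choose $ch^{-d}$ points of $B$ with disjoint windows. By (d), all of them fail for $Z_n^\circ$ with probability at most $\exp(-h^{-c})$. Apply (P). ∎

By (3), $q_i-w_i=O(n^{-1/2}\log^2n)$ for $Y_i$ in any compact subinterval of $(a_F,b_F)$. Each window contains $O(m_n)$ observations. Hence, for $j=0,1$ and uniformly on $\Xi\times J$,
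$$h^j\partial_y^j(\bar f_n-f_h)=\frac{s(x)\lambda_n}{\sqrt{m_n}}\big\{Z_n[\Lambda^{(j)}]+O(n^{-c})\big\}.\tag6$$
In particular, $\bar f_n\to f$ uniformly on $\Xi\times J$, whether or not (S) holds.

### 3.3. Proof of Theorem 2.1

The sequence $m_n$ is regularly varying with positive index. So the convergence of $\sum_n\mathbf P(X_1\in\Xi,\ w_1\ge\eta m_n)$ does not depend on $\eta>0$. Under (S), the Borel–Cantelli lemma therefore gives
$$\max\{w_i:i\le n,\ X_i\in\Xi'\}=o(m_n).\tag7$$

**Lemma 3.3.** *Under (S), for every $\delta>0$ there is an interval $J$ such that, for large $n$ and all $x\in\Xi$,*
$$\sup_{y\notin J}|\bar f_n(x,y)|+\int_{\mathbb R\setminus J}|\bar f_n(x,y)|\,dy\le C\delta,$$
*where $C$ does not depend on $\delta$.*

*Proof.* Choose a compact interval $J_1\subset(a_F,b_F)$ such that $f\le\delta$ on $\Xi'\times J_1^c$ and $\int_{J_1^c}f(x,y)\,dy\le\delta$ on $\Xi'$. The second requirement can be met by Dini's theorem. Let $J$ contain $J_1$ in its interior.

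By (3) and (7), $q_i\le Cw_i$ whenever $X_i\in\Xi'$. For the supremum, it thus suffices to bound $\sum_{V_i\in Q}w_i$ by $C\delta m_n$, over the cubes $Q\subset\Xi'\times J_1^c$ of a grid of side $h$.

Call $i$ *light* if $w_i\le3m_n/\log^2n$. For the light terms, apply (1) with $\mu=\delta m_n$, $t=2e\delta m_n$ and $M=3m_n/\log^2n$. The bound is summable in $n$.

The other terms have $Y_i$ in a half-line $(-\infty,y_n)$. Condition (S) implies $\mathbf I(\theta)$ for some $\theta>0$. By Markov's inequality, the integral of $f$ over $\Xi''\times(-\infty,y_n)$ is then at most $n^{-c}$, where $\Xi''$ is a compact neighbourhood of $\Xi'$. Since $f$ is Lipschitz and nonnegative, it follows that $f\le n^{-c'}$ on $\Xi'\times(-\infty,y_n)$, for some $c'>0$.

By (7), we may restrict these terms to $w_i\le\eta m_n$, for any fixed $\eta>0$. Apply (1) with $\mu=m_nn^{-c'}$, $t=\delta m_n$ and $M=\eta m_n$. The bound is $O(n^{1-c'(\delta/\eta-1)})$, which is summable for small $\eta$.

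For the integral, use the cells $Q'\times J_1^c$, where $Q'\subset\Xi'$ is a grid cube of side $h$. Apply (1) with $\mu=\delta nh^d$, $t=2e\mu$ and $M=m_n$. Here $t/M=2e\delta/h$, so the bound is again summable. ∎

*Sufficiency.* By (6) and Lemma 3.3, $\bar f_n\to f$ uniformly on $\Xi\times\mathbb R$, and $\bar\ell_n\to\ell$ uniformly on $\Xi$. This gives statement 2. Compactness of $\Xi$ and uniqueness of the mode give statement 3.

*Necessity.* Suppose that the series in (S) diverges for $\Xi$, and fix $M>0$. By the second Borel–Cantelli lemma, $X_n\in\Xi$ and $w_n\ge Mm_n$ infinitely often. For large such $n$ we have $Y_n\le y_0$, and (2) gives $r_n\le3/(Mh^{d+1})$. Therefore
$$q_n\ge nS(y_0)/r_n\ge S(y_0)Mm_n/3.$$

We must exclude cancellation by the negative parts of the kernels. Let $H=K\otimes\Lambda$ and $\chi(z)=e^{-a|z|}$ on $\mathbb R^{d+1}$. For small $a>0$ and all $z$,
$$\int H(v)\chi(v+z)\,dv\ge\chi(z)\Big\{1-\big(e^{a\sqrt{d+1}}-1\big)\int|H|\Big\}\ge\chi(z)/2.$$
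All the $q_i$ are nonnegative, so
$$\int\bar f_n(V_n+hz)\chi(z)\,dz\ge\frac{q_n}{2m_n}\ge\frac{S(y_0)M}6.$$
By Lemma 3.1, $|\bar f_n|\le Ch^{-d-1}/c_n\le n^C$. The region $|z|>h^{-1/2}$ thus contributes $o(1)$. Hence $\bar f_n(x,y)\ge cM$ at some point with $x\in\Xi'$, where $c$ does not depend on $M$.

On $\Xi'\times J$, however, $\bar f_n\to f$ uniformly. For large $M$ this forces $\hat\Theta_n(x)\notin J$. Taking $J$ to be a neighbourhood of $\Theta(\Xi')$ shows that statement 3 fails on $\Xi'$.

Finally, the ratios $\bar f_n(x,y)/\bar f_n(x,\Theta(x))$ are unbounded along these points. They would be bounded if $\hat g_n\to g$ uniformly on $\Xi'\times\mathbb R$. So statement 2 fails too. ∎

### 3.4. Proof of Theorem 2.2

Let $0<\theta'\le1$ and $\beta'=1/(1+\theta')$. Condition $\mathbf I(\theta')$ says that $\mathbf E[w_1^{1/\beta'};X_1\in\Xi']<\infty$. Over the indices with $X_i\in\Xi'$, it gives $\max w_i=o(n^{\beta'})$ and $\sum w_i^{3/2}=O(n+n^{3\beta'/2})$.

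Moreover, $wR^{-1/2}\le C(w^{3/2}+S^{-1/2})$ and $\mathbf ES(Y_1)^{-3/4}<\infty$. By (3),
$$\sum_{X_i\in\Xi'}|q_i-w_i|=O\big((n^{1/2}+n^{\beta'-(1-\beta')/2})\log^2n\big).\tag8$$

(a) Put $\beta=1/(1+\theta)\in(1/2,1)$, so that $\rho_n(\theta)=n^\beta/m_n$. Let $v_i=w_i\mathbf 1\{X_i\in\Xi'\}$ and
$$W_n=\sup_O\Big|\sum_{i\le n}\big(v_i\mathbf 1_O(V_i)-\mathbf E\,v_1\mathbf 1_O(V_1)\big)\Big|,$$
where $O$ ranges over orthants. We claim that $W_n=o(n^\beta)$.

For $2^{k-1}<n\le2^k$, discard the $v_i$ larger than $2^{k\beta}$. Eventually this removes no observation, and it changes the centring by $o(2^{k\beta})$. For a VC class, the second moment of the supremum of the centred sum is at most $Cn$ times the second moment of the envelope [16, Theorem 2.14.1]. With Doob's inequality, the truncated version of $\max_{n\le2^k}W_n$ has second moment at most $C2^k\mathbf E[v_1^2;v_1\le2^{k\beta}]$. The claim follows, because
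$$\sum_k2^{k(1-2\beta)}\mathbf E[v_1^2;v_1\le2^{k\beta}]\le C\,\mathbf Ev_1^{1/\beta}<\infty.$$

By (B), the translated and rescaled kernels are mixtures of orthant indicators, with mixing measures of bounded total variation. Together with (8), this gives $\bar f_n-f_h=o(\rho_n(\theta))$ and $\bar\ell_n-\ell_h=o(h\rho_n(\theta))$ uniformly. Division proves the first assertion.

Under $\mathbf I(1)$, the law of the iterated logarithm for Donsker classes with square integrable envelope [5] gives $W_n=O(\sqrt{n\log\log n})$. Bound (8) suffices for $\bar\ell_n$, because of the extra factor $h$.

For $\bar f_n$, apply (1) with $M=\sqrt n$ to get $\sum w_i=O(m_n)$ over each window. Hölder's inequality then gives, over each window,
$$\sum\big(w_i^{3/2}+S(Y_i)^{-1/2}\big)=O\big(m_n^{1/2}n^{1/2}+m_n^{1/3}n^{2/3}\big)=O(n^{1-c}).$$
By (3), $\sum|q_i-w_i|=o(\sqrt n)$ over each window. The second assertion follows.

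(b) Since $\rho_n(\theta)\to0$, Theorem 2.1 gives $\mathbf I(\theta_\gamma)$, and $\bar\ell_n\to\ell$ uniformly on compact sets. Suppose that $\mathbf I(\theta')$ is known for some $\theta'\in[\theta_\gamma,\theta)$. Put
$$\beta''=\max\{\beta,\ \beta'-(1-\beta')/4\},\qquad\psi_{h,x,y}(V_i)=K\Big(\frac{x-X_i}h\Big)\Big\{\Lambda\Big(\frac{y-Y_i}h\Big)-hg_h(y|x)\Big\}.$$
The hypothesis gives $\sum_iq_i\psi_{h_n,x,y}(V_i)=O(n^\beta)$, uniformly on $\Xi'\times\mathbb R$. By (8), applied on a larger compact set,
$$\sum_{i\le n}w_i\psi_{h_n,x,y}(V_i)=O(n^{\beta''}).$$

The derivative of $\psi_{h,x,y}$ with respect to $\log h$ is bounded. Hence $|\psi_{h_n,x,y}-\psi_{h_{n-1},x,y}|\le C/n$. Also $\sum_{i\le n}w_i=O(n)$. Subtracting the last display at $n-1$ from the one at $n$ yields
$$w_n\sup_{x\in\Xi',\,y}|\psi_{h_n,x,y}(V_n)|=O(n^{\beta''}).$$
The supremum is bounded below when $X_n\in\Xi$. The second Borel–Cantelli lemma now gives $\mathbf E[w_1^{1/\beta''};X_1\in\Xi]<\infty$, which is $\mathbf I(1/\beta''-1)$. Each repetition multiplies $1-\beta'$ by $5/4$ until $\beta$ is reached. So $\mathbf I(\theta)$ holds. ∎

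### 3.5. Proof of Theorem 2.3 and Corollary 2.4

Write $\sigma=\|\Lambda\|$.

**Lemma 3.4.** *The function $\Phi$ is positive and continuous on $(0,\infty)$, and nondecreasing. It satisfies $\Phi(\varepsilon)\sim\varepsilon\|\Lambda'\|$ at $0$ and $\Phi(\varepsilon)\sim\sqrt{2\sigma\varepsilon}$ at $\infty$. For $0<\vartheta<1$, there is $\varphi\in\vartheta\mathcal B$ such that $\varepsilon\varphi(u)-u^2/2$ has a unique maximizer, of modulus at least $\vartheta^2\Phi(\varepsilon)$.*

*Proof.* Monotonicity is clear. Suppose that $t$ maximizes $\varepsilon\varphi_0(u)-u^2/2$, and put $\varphi(u)=\vartheta\varphi_0(u+(1-\vartheta)t)$. Then
$$\varepsilon\varphi(\vartheta t+v)-\varepsilon\varphi(\vartheta t)\le\vartheta\Big(tv+\frac{v^2}2\Big)=\frac{(\vartheta t+v)^2-(\vartheta t)^2}2-\frac{(1-\vartheta)v^2}2.$$
So $\vartheta t$ is the unique maximizer for $\varphi$. This proves the last assertion. It also gives $\Phi(\vartheta\varepsilon)\ge\vartheta\Phi(\varepsilon)$, and hence continuity.

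A maximizer satisfies $t=\varepsilon\varphi'(t)$, so $\Phi(\varepsilon)\le\varepsilon\|\Lambda'\|$. The choice $\omega=\Lambda'/\|\Lambda'\|$ attains this bound asymptotically as $\varepsilon\to0$. Positivity follows.

By Bessel's inequality, among $u=0,2,\dots,2(k-1)$ there is a point with $|\varphi(u)|\le\sigma/\sqrt k$. Hence $\Phi(\varepsilon)^2\le2\varepsilon\sigma(1+k^{-1/2})+4k^2$ for every $k$. Conversely, take $\omega=\Lambda(t_0+\cdot)/\sigma$ with $t_0^2<2\sigma\varepsilon$. The objective is positive at $t_0$ and nonpositive outside $[t_0-2,t_0+2]$. So $\Phi(\varepsilon)\ge\sqrt{2\sigma\varepsilon}-2$. ∎

*Localization.* We have $f_h\to f$ uniformly, and $\partial_y^2f_h\to\partial_y^2f$ uniformly near the graph of $\Theta$ over $\Xi$. By (B), $\partial_yf_h(x,\Theta(x))=o(h)$. Hence $\Theta_n$ is unique, $\Theta_n-\Theta=o(h)$, and
$$f_h(x,\Theta_n(x))-f_h(x,y)\ge c\,(y-\Theta_n(x))^2\quad\text{on }\Xi\times J,$$
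where $J$ is a neighbourhood of $\Theta(\Xi)$.

By Theorem 2.1, eventually $\hat\Theta_n(\Xi)\subset J$. Put $\hat u(x)=(\hat\Theta_n(x)-\Theta_n(x))/h$. Then (6) and Lemma 3.2(a) give
$$\sup_\Xi|\hat u|\le C\tau_n,\qquad\tau_n:=\sqrt{\varepsilon_n}\le h^{-d\xi+o(1)}.$$

Note that $\xi<1/d$, and fix $\zeta\in(\xi,1/d)$. Put $\pi(x)=s(x)/(A\kappa(x))\in(0,1]$ and $z_n(x,u)=Z_n[\Lambda](x,\Theta_n(x)+hu)$. By (6), $\hat u(x)$ maximizes, over $|u|\le h^{-d\zeta}/2$, the function
$$Q_n(x,u):=\frac{\bar f_n(x,\Theta_n(x)+hu)-f_h(x,\Theta_n(x))}{\kappa(x)h^2}=-D_n(x,u)+\varepsilon_n\pi(x)\{z_n(x,u)+e_n(x,u)\}.\tag9$$
Here $D_n$ and $\partial_uD_n$ vanish at $u=0$, $\partial_u^2D_n\to1$ uniformly, and $e_n$ and $\partial_ue_n$ are $O(n^{-c})$. By Lemma 3.2(a), $z_n$ and its first two $u$-derivatives are bounded.

*Case 1: $\varepsilon_n\to0$.* Here $\xi=0$. The equation $\partial_uQ_n(x,\hat u)=0$ and the bound on $\partial_u^2z_n$ give, uniformly in $x$,
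$$\hat u(x)=(1+o(1))\,\varepsilon_n\pi(x)\big\{Z_n[\Lambda'](x,\Theta_n(x))+O(n^{-c})\big\}.\tag{10}$$
Lemma 3.2(b), with $\zeta\downarrow0$, gives $\limsup\sup_\Xi|\hat u|/\varepsilon_n\le\|\Lambda'\|$. For the matching lower limit, apply Lemma 3.2(e) with $\omega=\vartheta\Lambda'/\|\Lambda'\|$, on a ball where $\pi>\vartheta$, and let $\vartheta\uparrow1$.

By (5) and Lindeberg's theorem, $\lambda_nZ_n[\Lambda'](x,\Theta_n(x))$ converges in law to $\mathcal N(0,\|\Lambda'\|^2)$. So (10) also proves Corollary 2.4.

*Case 2: $\varepsilon_n\to\varepsilon\in(0,\infty)$.* Again $\xi=0$, and $\hat u$ is bounded. Work on the event where Lemma 3.2(b) holds for all rational $\zeta$ and all finite sums $\psi=\sum a_j\Lambda(u_j+\cdot)$ with rational $a_j,u_j$.

Let $(x_n)$ be any sequence in $\Xi$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $x_n\to x$, $\hat u(x_n)\to t$, and $z_n(x_n,\cdot)\to\varphi$ locally uniformly. The limit satisfies
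$$\Big|\sum a_j\varphi(u_j)\Big|\le\Big\|\sum a_j\Lambda(u_j+\cdot)\Big\|.$$
By the Riesz representation theorem, $\varphi\in\mathcal B$. By (9), $t$ maximizes $\varepsilon\pi(x)\varphi(u)-u^2/2$. Thus $\limsup\sup_\Xi|\hat u|\le\Phi(\varepsilon)$.

For the lower bound, take $\vartheta<1$, the function $\varphi$ of Lemma 3.4, and an interior point $x_0$ of $\Xi$ with $\pi(x_0)>\vartheta$. Then $\varphi/\pi(x_0)$ is generated by some $\omega$ with $\|\omega\|<1$. Apply Lemma 3.2(e) on a small ball around $x_0$, with $\psi_j=\Lambda(u_j+\cdot)$ and $(u_j)$ a fine grid of a large interval.

The functions $z_n(x,\cdot)$ are uniformly Lipschitz. So, for large $n$, some $Q_n(x,\cdot)$ is as close as we wish to $\varepsilon\varphi(u)-u^2/2$ on that interval. Uniqueness of the maximizer gives $\liminf\sup_\Xi|\hat u|\ge\vartheta^2\Phi(\varepsilon)$. Let $\vartheta\uparrow1$.

*Case 3: $\varepsilon_n\to\infty$.* Now $\tau_n\to\infty$ and $\tau_n=h^{-d\xi+o(1)}$. Uniformly for $x\in\Xi$ and bounded $t$,
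$$Q_n(x,\tau_nt)/\varepsilon_n=-t^2/2+\pi(x)z_n(x,\tau_nt)+o(1).\tag{11}$$
Fix a small $\delta>0$, numbers $0<t_1<t_2$, and a ball $B\subset\Xi$. We show that the following hold for large $n$.

(I) Every $x\in\Xi$ satisfies $\max_{|t|\le\delta}z_n(x,\tau_nt)\ge\sigma\sqrt\xi-\delta$.

(II) Some $x\in B$ satisfies both
$$\max_{t_1\le t\le t_2}z_n(x,\tau_nt)\ge\sigma\sqrt{1+\xi}-\delta\qquad\text{and}\qquad\max_{|t|\le t_1}z_n(x,\tau_nt)\le\sigma\sqrt\xi+\delta.$$

For (I), fix $x$ and consider the Poissonized values at $u=3j$, for $1\le j\le k_n=\lfloor\delta\tau_n/4\rfloor$. They are independent.

- If $\xi>0$, Lemma 3.2(d) shows that each exceeds $\sigma\sqrt\xi-\delta/2$ with probability at least $h^{d\xi-c}$. All of them fail with probability at most $\exp(-h^{-c/2})$.
- If $\xi=0$, each is below $-\delta/2$ with probability at most $h^c$. All of them fail with probability at most $h^{ck_n}$.

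Both bounds are smaller than every power of $1/n$. By (P), the conclusion holds simultaneously on an $n^{-3}$-net of $\Xi$.

For fixed $y$, the function $s(x)Z_n[\Lambda](x,y)$ is Lipschitz in $x$, with constant at most $Cn/h$. Also $\Theta_n$ differs by $o(h)$ between $x$ and the nearest net point. So the value of $y$ found for that net point also serves for $x$. This proves (I).

For (II), fix $x$ and consider the Poissonized values at the points $u=3j\in[t_1\tau_n+3,\ t_2\tau_n]$. There are $h^{-d\xi+o(1)}$ of them, and they are independent. By Lemma 3.2(d), each exceeds $\sigma\sqrt{1+\xi}-\delta$ with probability at least $h^{d(1+\xi)-c}$, where we may take $c<d$. So at least one does with probability at least $h^{d-c/2}$.

This event is independent of the Poissonized process on $|u|\le t_1\tau_n$. By Lemma 3.2(c), with $\zeta$ close to $\xi$, the second inequality in (II) has probability tending to one. The ball $B$ contains a multiple of $h^{-d}$ points with disjoint windows. All of them fail with probability at most $\exp(-h^{-c/3})$, and (P) proves (II).

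Put $t_*^2=2\sigma(\sqrt{1+\xi}-\sqrt\xi)$. In (11), compare the maximizer with the point given by (I), and use Lemma 3.2(b). This gives
$$\frac{\hat u(x)^2}{2\tau_n^2}\le\sigma\sqrt{1+\zeta}-\sigma\sqrt\xi+\delta+\frac{\delta^2}2+o(1).$$
Letting $\zeta\downarrow\xi$ and $\delta\downarrow0$ yields $\limsup\sup_\Xi|\hat u|/\tau_n\le t_*$.

Conversely, take $t_1<t_2<t_*$. Choose $\delta$ and $B$ so that $\pi(x)(t_*^2/2-2\delta)>t_2^2/2+\delta$ on $B$. At the point $x$ given by (II), formula (11) shows that the maximum over $[t_1,t_2]$ exceeds the maximum over $[-t_1,t_1]$. Thus $|\hat u(x)|>t_1\tau_n$.

Hence $\sup_\Xi|\hat u|\sim t_*\sqrt{\varepsilon_n}$. Lemma 3.4 turns the conclusions of the three cases into the stated formula. ∎

### 3.6. Proof of Proposition 2.5

By (2), each retained observation satisfies $nR(Y_i)\ge r_i/3$ for large $n$. Hence
$$w_i\le3n/r_i\le3m_n/\log^2n,$$
so every retained observation is light. The proof of Lemma 3.3 therefore applies without (S).

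Again by (2), observations with $Y_i$ in a fixed compact subinterval of $(a_F,b_F)$ have $r_i\ge cn$, and are eventually all retained. So (6) is unchanged. The sufficiency part of Theorem 2.1 and the arguments of Section 3.5 use (S) only through Lemma 3.3. ∎
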